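# The Value of Model Knowledge for Detecting Open-Loop Attacks in Stable Linear Gaussian Interconnected Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a detector must know about a stable linear Gaussian system, observed in steady state for $T$ steps, in order to detect deterministic attacks. The detector knows only a compact set of models containing the true one. We characterize the attack energy that remains hidden from the best detector by a modulus of the set of output spectra, up to a logarithmic factor in its argument. We also give a necessary and sufficient condition for this energy to be of order $\sqrt T$, as it is with the full model. For semialgebraic model sets the energy is $T^{\gamma+o(1)}$, and the possible exponents are exactly the rationals in $[1/2,1]$. With known output matrix and known positive definite noise covariances, unknown interconnections driven by measured signals cost only a constant factor. Finally, we consider uniformly stable bounded-degree networks of $N$ measured scalar subsystems with known noise levels and $T\gtrsim\log N$. A detector that knows the graph but none of the gains attains the full-model optimum $\sqrt{NT}$ up to a constant. If the graph is also unknown, the worst-case order becomes $\sqrt{NT}+N$, up to a factor $\log N$ in the second term.

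## I. Introduction

No operator of a large interconnected system holds an accurate model of all of it. Anguluri, Katewa and Pasqualetti [1] asked how far attack detection depends on knowing the global dynamics. They compared a chi-squared detector built on the whole model with a bank of local detectors that treat interconnection signals as unknown inputs, and showed that either one can be the more powerful.

A comparison of two tests does not determine what the missing knowledge is worth. For instance, the local detectors of [1] cannot see an attack that enters along an interconnection channel, and it is not clear whether ignorance of the interconnection forces this. We therefore compare the best detectors that different states of knowledge allow.

The mechanism is simple. An attack that is independent of the noise can only add power to the output spectrum. Model uncertainty helps the attacker to the extent that another admissible model looks like the true one with power added. Bode's integral forbids this when the uncertainty is a feedback from measured signals.

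**Related work:** Limits of attack detection with a known model appear in [2], [3], and [4] extends the architecture of [1] to subsystems that share measurements. Krishnan and Pasqualetti [5] show that noise-free systems can be monitored without a model once an attack-free record has been collected, and they leave stochastic systems open. We use no attack-free record.

The order $\sqrt T$ for a known noise law is classical in minimax testing [6] and covert communication [7]. Uncertain noise power is known to permit order $T$ [8], [9]. These two orders are the endpoints of our classification.

Several of our tools are borrowed. Rates are expressed through a modulus as in [10], and one of our tests is multiscale in the sense of [11]. For Bode's integral see [12]. Unbiased estimation of polynomial constraints from independent samples is used in [13], and noise-corrected least squares in [14]. Our lower bound for unknown graphs reduces to the detection of correlated databases, whose second-moment analysis is due to [15], [16].

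**Main contributions:** First, for every compact set of stable models we bound the optimal hidden energy above and below by the same modulus, with a logarithmic gap in its argument. We decide exactly when the uncertainty costs only a constant factor, and we find all growth exponents for semialgebraic sets. Second, for known output matrix and known positive definite noise covariances, we show that unknown interconnections always cost only a constant factor if and only if the signals that drive them are measured. Third, for bounded-degree networks of measured scalar subsystems, we give bounds that are uniform in the network size and that separate the value of knowing the gains from that of knowing the graph.

**Paper organization:** Section II states the problem and Section III constructs a detector. Section IV treats a fixed system, Section V treats large networks, and Section VI concludes. All proofs are in the Appendix.

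**Mathematical notation:** The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ the operator norm. We write $\int f=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$, and $\|f\|_p$ for the corresponding $L^p$ norm of $\|f(\omega)\|$. For Hermitian matrices, $\langle X,Y\rangle=\operatorname{tr}(XY)$, and $X=X_+-X_-$ is the decomposition into positive and negative parts. The letters $c$ and $K$ denote positive constants that may change between lines. We write $a\lesssim b$ for $a\le Kb$, and $a\asymp b$ if also $b\lesssim a$. Constants never depend on $T$ or on the attack signal.

## II. Problem setup and preliminary notions

As in [1], subsystem $i$ has local matrices $A_{ii}$ and $C_i$ and receives the input $\sum_{j\ne i}A_{ij}x_j$. The aggregate dynamics are

$$x(k+1)=Ax(k)+B^au(k)+w(k),\qquad y(k)=Cx(k)+v(k).\tag{1}$$

Here $x\in\mathbb R^n$, $y\in\mathbb R^r$, and $u$ is the attack. The noises $w$ and $v$ are independent, white and Gaussian, with zero means and covariances $\Sigma_w\ge0$ and $\Sigma_v>0$.

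A *model* is a tuple $\theta=(A,C,\Sigma_w,\Sigma_v)$ with $A$ Schur stable. Its output spectrum is

$$S_\theta(\omega)=C(e^{\mathrm i\omega}I-A)^{-1}\Sigma_w(e^{\mathrm i\omega}I-A)^{-*}C^{\mathsf T}+\Sigma_v,$$

and its autocovariances are $\Gamma_\theta(k)=\int e^{\mathrm ik\omega}S_\theta$. The detector knows a compact set $\Theta$ of models that contains the true model $\theta_0$. We give the true quantities the subscript $0$. Full knowledge means $\Theta=\{\theta_0\}$.

An attack is a deterministic, finitely supported sequence $u$, which may begin before the observation window. The noise response is in steady state. Thus

$$y=\xi+m,\qquad m(k)=\sum_{j\ge1}C_0A_0^{j-1}B^au(k-j),$$

where $\xi$ is stationary with spectrum $S_0$. We call $m$ the *signature* of the attack and $\|m\|^2=\sum_{k=1}^T\|m(k)\|^2$ its energy. We assume that $G(z)=C_0(zI-A_0)^{-1}B^a$ is not identically zero.

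Fix $0<\alpha<\delta<1$. A detector $\varphi$ is any test, possibly randomized, based on $y(1),\dots,y(T)$. It is *valid* if its false alarm probability is at most $\alpha$ under every $\theta\in\Theta$. Let $P^D$ be its alarm probability under the true model and a given attack. The *hidden energy* and its optimal value are

$$\mathcal E_T(\varphi)=\sup\{\|m\|^2:\ P^D\le\delta\},\qquad \mathcal E_T^*=\inf_{\varphi\text{ valid}}\mathcal E_T(\varphi).$$

**Remark 1 (Assumptions and degradation).** Attacks are deterministic in [1] as well. This restriction matters, because an attacker who can inject $(A-A_0)x$ reproduces another model exactly. We depart from [1] by assuming steady state in place of an arbitrary initial state.

Degradation is measured in [1] by $\sum_{k=1}^T\|\bar x(k)\|^2$, where $\bar x=\mathbb E x$. Since $m=C_0\bar x$, this quantity is at least a constant times $\|m\|^2$, and the two are comparable when $C_0$ has full column rank. $\square$

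Let $\Pi(\omega)$ be the orthogonal projector onto the range of $G(e^{\mathrm i\omega})$. At the finitely many frequencies where the rank drops, we define it by continuity (Lemma A.1). The power that an attack can add at frequency $\omega$ is described by the cone

$$\mathcal C(\omega)=\{Q\ge0:\ Q=\Pi Q\Pi\}.$$

The point of this cone nearest to a Hermitian matrix $X$ is $(\Pi X\Pi)_+$. Define

$$f_\theta=S_\theta-S_0,\qquad H_\theta=(\Pi f_\theta\Pi)_+-f_\theta,\qquad d(\theta)=\|f_\theta\|_2,\qquad h(\theta)=\|H_\theta\|_2 .$$

Thus $d(\theta)$ is the size of the change from $\theta_0$ to $\theta$, and $h(\theta)$ is the size of the part that no attack can imitate. Both are continuous on $\Theta$. The *imitation modulus* is

$$\psi(\varepsilon)=\varepsilon+\max\{d(\theta):\ \theta\in\Theta,\ h(\theta)\le\varepsilon\}.\tag{2}$$

## III. A detector for arbitrary model knowledge

### A. Processing of measurements

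For $0\le j<T$ and $k\ge0$, let

$$\omega_j=\frac{2\pi j}{T},\qquad \hat y_j=\frac1{\sqrt T}\sum_{t=1}^Ty(t)e^{-\mathrm it\omega_j},\qquad \hat\Gamma(k)=\frac1T\sum_{t=1}^{T-k}y(t+k)y(t)^{\mathsf T}.$$

An *interval* is a set of consecutive indices in $\{0,\dots,T-1\}$.

### B. Hypothesis test

The detector $\varphi_\Theta$ stays silent if and only if some $\theta\in\Theta$ satisfies all of

$$\max_{1\le k\le T}\|y(k)\|\le\tau\log T,\tag{3}$$

$$\Big\|\sum_{j\in J}\big(\hat y_j\hat y_j^*-S_\theta(\omega_j)\big)\Big\|\le\tau\sqrt{|J|}\,\log T\quad\text{for every interval }J,\tag{4}$$

$$\sum_{k\ge0}2^{-k}\|\hat\Gamma(k)-\Gamma_\theta(k)\|^2\le\tau/T.\tag{5}$$

It uses neither $\theta_0$ nor $B^a$.

**Lemma 3.1 (False alarm probability).** There is a threshold $\tau$, depending only on $\Theta$ and $\alpha$, with the following property. Under any $\theta\in\Theta$ and without attack, (3) and (4) hold for that $\theta$ with probability $1-O(1/T)$, and (5) holds with probability at least $1-\alpha/2$. In particular, $\varphi_\Theta$ is valid for all large $T$.

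We use this threshold throughout Section IV.

## IV. Comparison of detection with partial and full knowledge

In this section constants may depend on $\Theta,\theta_0,B^a,\alpha$ and $\delta$.

**Theorem 4.1 (Optimal hidden energy).** For all sufficiently large $T$,

$$c\,T\,\psi\!\Big(\frac{c}{\sqrt T}\Big)\ \le\ \mathcal E_T^*\ \le\ \mathcal E_T(\varphi_\Theta)\ \le\ K\,T\,\psi\!\Big(\frac{K\log^{3/2}T}{\sqrt T}\Big).$$

The lower bound covers every valid detector, even one tuned to $\theta_0$ and $B^a$. Since $\psi(\varepsilon)\ge\varepsilon$, energy of order $\sqrt T$ can be hidden even under full knowledge. The next result has no logarithmic loss.

**Theorem 4.2 (When partial knowledge suffices).** The following are equivalent:

1. $\mathcal E_T^*=O(\sqrt T)$.
2. There is a constant $K$ such that $d(\theta)\le K h(\theta)$ for all $\theta\in\Theta$.
3. $\mathcal E_T(\varphi_\Theta)=O(\sqrt T)$.

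In particular, full knowledge gives $\mathcal E_T^*\asymp\sqrt T$. Zero patterns, known blocks and norm bounds all define semialgebraic sets, and for such sets the possible laws can be listed.

**Theorem 4.3 (Growth exponents).** Let $\Theta$ be semialgebraic. There is a rational $\gamma\in[1/2,1]$ such that both $\mathcal E_T^*$ and $\mathcal E_T(\varphi_\Theta)$ equal $T^{\gamma+o(1)}$. We have $\gamma=1$ if and only if $h(\theta)=0<d(\theta)$ for some $\theta\in\Theta$, and then $\mathcal E_T^*\asymp T$.

Every rational number in $[1/2,1]$ is the exponent of a network whose only unknown is one gain shared by its edges.

We next identify the interconnections that a detector never needs to know. Suppose that the subsystems interact through the signals $Fx$, with unknown gains $\Delta$:

$$A=A_0+\Delta F.\tag{6}$$

Here $\Delta$ ranges over a compact set that contains $0$ and on which $A$ is stable. The matrices $C$, $\Sigma_w>0$ and $\Sigma_v>0$ are known. The detector knows the resulting set of matrices $A$, but not which one is $A_0$.

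**Theorem 4.4 (Measured interconnections need not be known).** Fix $F$, and fix $C$ of full row rank.

1. If $\ker C\subseteq\ker F$, then $\mathcal E_T(\varphi_\Theta)\asymp\sqrt T$ for every family (6) and every $B^a$ with $G\not\equiv0$.
2. Otherwise, there are a family (6), noise covariances and a matrix $B^a$ for which $\mathcal E_T^*\asymp T$.

**Remark 2 (Comparison with local detectors).** Part 1 applies whenever $A_{ij}=\Delta_{ij}C_j$ with unknown $\Delta_{ij}$. It allows measurement noise, unmeasured local states, strong coupling and an unknown graph. It also allows attacks along the interconnection channels, which the local detectors of [1] cannot see at any energy. That blind spot is therefore not forced by ignorance of the interconnection, provided that measurements can be combined. $\square$

## V. Detection in large networks

The constants of Section IV depend on the system. We now obtain constants that do not depend on its size.

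Consider $N\ge2$ scalar subsystems with $C=B^a=\Sigma_w=I$ and $\Sigma_v=\sigma^2I$, where $\sigma>0$ is known. Fix $s\ge1$, $\kappa\ge1$ and $\rho\in(0,1)$. Let $\mathcal A_N$ be the set of matrices with at most $s$ nonzero entries in each row and column, and with $\|A^k\|_{\rm op}\le\kappa\rho^k$ for all $k\ge0$.

In this section the window is $y(0),\dots,y(T)$, and hidden energy refers to the input energy

$$\|u\|^2=\sum_{k=0}^{T-1}\|u(k)\|^2.$$

For attacks that start at time $0$ or later, this is comparable to the degradation in Remark 1, uniformly in $N$.

For a true matrix $A\in\mathcal A_N$, we compare the optimal hidden energies under three kinds of knowledge:

- $\mathcal E^{\rm full}(A)$: the detector knows $A$.
- $\mathcal E^{\rm graph}(A)$: it knows that $A\in\mathcal A_N$ and that row $i$ is supported on a given set $\partial i$. Each $\partial i$ has at most $s$ elements, and each node belongs to at most $s$ of these sets.
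- $\mathcal E^{\rm none}(A)$: it knows only that $A\in\mathcal A_N$.

**Theorem 5.1 (Value of the gains and of the graph).** There are constants $c,K,K_0$, depending only on $s,\kappa,\rho,\sigma,\alpha,\delta$, such that the following hold for $T\ge K_0\log N$.

(a) For every $A\in\mathcal A_N$,
$$c\sqrt{NT}\le\mathcal E^{\rm full}(A)\le\mathcal E^{\rm graph}(A)\le K\sqrt{NT}.$$

(b) Without the graph,
$$c\,(\sqrt{NT}+N)\le\sup_{A\in\mathcal A_N}\mathcal E^{\rm none}(A)\le K(\sqrt{NT}+N\log N).$$

Thus knowledge of the gains is worth only a constant factor, already at logarithmic horizons. The same is true of the graph when $T\ge N\log^2N$. When $T=o(N)$, however, ignorance of the graph costs an unbounded factor in the worst case.

The upper bounds are attained by the two detectors below, which do not use the true gains. Each also raises an alarm if

$$\max_j\sum_{k=0}^Ty_j(k)^2>\tau T,\tag{7}$$

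where $\tau$ is a sufficiently large constant.

*Known graph.* Node $i$ sets $q=|\partial i|+1$ and forms $\zeta(k)=(y_i(k+1),y_{\partial i}(k))\in\mathbb R^q$. It splits $\{0,\dots,T-1\}$ into consecutive blocks $I_1,\dots,I_{2q}$ whose lengths differ by at most one. It then computes

$$W_l=\frac1{|I_l|}\sum_{k\in I_l}\zeta(k)\zeta(k)^{\mathsf T}-\sigma^2I-\operatorname{diag}(1,0,\dots,0),$$

$$\Lambda_i=D(W_1,W_3,\dots,W_{2q-1})+D(W_2,W_4,\dots,W_{2q}).\tag{8}$$

Here $D$ is the mixed discriminant, the symmetric multilinear form with $D(X,\dots,X)=\det X$. The alarm is raised if $\sum_i\Lambda_i>\tau\sqrt{N/T}$. Each node reads only its own and its neighbors' measurements, and reports one number and one bit. No gain is estimated, which avoids accumulating an estimation bias over the $N$ nodes.

*Unknown graph.* For row vectors $b$ with at most $s$ nonzero entries and $\|b\|\le\kappa$, let

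$$Q_i(b)=\sum_{k=0}^{T-1}\big(y_i(k+1)-b\,y(k)\big)^2-T\big(1+\sigma^2+\sigma^2\|b\|^2\big).\tag{9}$$

The alarm is raised if $\sum_i\min_bQ_i(b)>\tau\sqrt{NT}$.

## VI. Conclusion

For stable Gaussian systems under open-loop attacks, the cost of model uncertainty is governed by how closely added power can imitate another admissible model. With known nondegenerate noise, unknown interconnections driven by measured signals cost only a constant factor. In the networks of Section V this factor is independent of the network size when the graph is known. We have not closed the logarithmic gaps in Theorems 4.1 and 5.1(b), and we have not addressed the computational cost of searching over a general set $\Theta$.

## Appendix

We use the following standard facts. Lemmas A.1–A.4 are proved at the end.

**(F1)** If $g$ is a standard Gaussian vector and $x>0$, then $|g^{\mathsf T}Qg-\operatorname{tr}Q|\lesssim\|Q\|\sqrt x+\|Q\|_{\rm op}\,x$ with probability at least $1-2e^{-x}$ [17].

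**(F2)** If $Y$ is Gaussian with covariance $\Sigma$ and $p$ is a polynomial, then $\operatorname{Var}p(Y)\le\|\Sigma\|_{\rm op}\,\mathbb E\|\nabla p(Y)\|^2$ [18].

**(F3)** Sets defined by first-order formulas in semialgebraic data are semialgebraic. In a semialgebraic family of subsets of an interval, the number of components is uniformly bounded, and their endpoints are semialgebraic in the parameter. A positive semialgebraic function is asymptotic to $a\varepsilon^p$ as $\varepsilon\downarrow0$, with $a>0$ and $p$ rational [19].

**(F4)** The block Toeplitz matrix of order $T$ with symbol $f$ has Frobenius norm at most $\sqrt T\|f\|_2$ and operator norm at most $\max_\omega\|f(\omega)\|_{\rm op}$. Both bounds follow from Parseval's identity.

### Proof of Lemma 3.1

By compactness, $\Gamma_\theta(k)$ decays exponentially, uniformly on $\Theta$. The covariance of the measurements therefore has bounded operator norm, and (3) follows from a union bound.

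The real and imaginary parts of each entry of $\sum_{j\in J}\hat y_j\hat y_j^*$ are quadratic forms with operator norm $O(1)$ and Frobenius norm $O(\sqrt{|J|})$. Moreover,

$$\mathbb E\,\hat y_j\hat y_j^*=\sum_{|k|<T}(1-|k|/T)\Gamma_\theta(k)e^{-\mathrm ik\omega_j}=S_\theta(\omega_j)+O(1/T).$$

There are at most $T^2$ intervals, so (F1) with $x=3\log T$ gives (4).

Each entry of $\hat\Gamma(k)$ has variance $O(1/T)$ and bias $O(1/T)$, uniformly in $k$. Markov's inequality gives (5). ∎

### Proof of Theorem 4.1

*Step 1 (lower bound).* Let $\varepsilon=c/\sqrt T$, let $\theta$ attain the maximum in (2), and put

$$Q=(\Pi f_\theta\Pi)_++\varepsilon\Pi .$$

This function is continuous and positive semidefinite, and $Q(-\omega)=\overline{Q(\omega)}$. Take $M$ from Lemma A.1 and let $M^\dagger=(M^*M)^{-1}M^*$ on the unit circle. Pass a real stationary Gaussian process with spectrum $M^\dagger QM^{\dagger*}$, independent of the noise, through $M$. The output $m$ has spectrum $\Pi Q\Pi=Q$. By Lemma A.1, each of its realizations agrees on the window with a signature.

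Under this random attack, the measurements on the window are Gaussian with spectrum $S_0+Q$, and

$$\|S_0+Q-S_\theta\|_2=\|H_\theta+\varepsilon\Pi\|_2\le(1+\sqrt r)\,\varepsilon .$$

Both spectra are bounded below by a fixed positive multiple of $I$. By (F4) and Lemma A.3(ii), if $c$ is small, the law of the measurements is within $(\delta-\alpha)/2$ in total variation of the attack-free law under $\theta$.

Since $\|H_\theta\|_1\le\varepsilon$, Lemma A.2 gives

$$\int\operatorname{tr}Q\ \ge\ \|(\Pi f_\theta\Pi)_+\|_1+\varepsilon\ \ge\ \max\{\varepsilon,\|f_\theta\|_1\}\ \gtrsim\ \psi(\varepsilon).$$

Hence $\mathbb E\|m\|^2\gtrsim T\psi(\varepsilon)$, while $\operatorname{Var}\|m\|^2\le2T\|Q\|_2^2\lesssim T\psi(\varepsilon)^2$. Thus $\|m\|^2\gtrsim T\psi(\varepsilon)$ with probability $1-O(1/T)$. Lemma A.3(i) gives the lower bound.

*Step 2 (consequences of silence).* Fix an attack with $P^D\le\delta$ against $\varphi_\Theta$. With probability $1-O(1/T)$, the noise $\xi$ satisfies (3) and (4) for $\theta_0$, and

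$$\Big\|\sum_{j\in J}\hat m_j\hat\xi_j^*\Big\|\lesssim\Big(\log T\sum_{j\in J}\|\hat m_j\|^2\Big)^{1/2}\quad\text{for all intervals }J.\tag{10}$$

The last claim is a union bound over Gaussian linear forms. The detector is silent with probability at least $1-\delta$. For large $T$ we may therefore fix an outcome in both events, together with a model $\theta$ that satisfies (3)–(5) for $y$.

Comparing (3) for $y$ and $\xi$, and then (4) on singletons, gives

$$\max_{1\le k\le T}\|m(k)\|\lesssim\log T,\qquad\max_j\|\hat m_j\|^2\lesssim\log T.\tag{11}$$

Put $Z_j=\hat m_j\hat m_j^*-f_\theta(\omega_j)$. Then

$$Z_j=(\hat y_j\hat y_j^*-S_\theta(\omega_j))-(\hat\xi_j\hat\xi_j^*-S_0(\omega_j))-\hat m_j\hat\xi_j^*-\hat\xi_j\hat m_j^*.$$

By (4), (10) and (11),

$$\Big\|\sum_{j\in J}Z_j\Big\|\lesssim\sqrt{|J|}\,\log T\quad\text{for all intervals }J.\tag{12}$$

Take the trace over the full interval. Parseval's identity and Lemma A.2 yield

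$$\|m\|^2\lesssim T\,d(\theta)+\sqrt T\log T.\tag{13}$$

It remains to bound $h(\theta)$.

*Step 3 (the signature is close to the cone).* Write $R(z)=\sum_{l=0}^{\nu}R_lz^l$ for the matrix in Lemma A.1. The vectors $R(e^{\mathrm i\omega_j})\hat m_j$ form the discrete Fourier transform of $\sum_lR_lm(k+l)$, where $k+l$ is reduced modulo $T$ into the window. This sequence vanishes for $1\le k\le T-\nu$. Since $R$ has full row rank on the unit circle, (11) gives

$$\|(I-\Pi(\omega_j))\hat m_j\|\lesssim T^{-1/2}\log T.$$

By (11) again, $\hat m_j\hat m_j^*$ is within $O(T^{-1/2}\log^{3/2}T)$ of $\mathcal C(\omega_j)$.

*Step 4 (separation).* Let $H_j=H_\theta(\omega_j)$ and $\eta^2=\sum_j\|H_j\|^2$. We have $\Pi H_\theta\Pi=(\Pi f_\theta\Pi)_-$. Therefore $\langle H_j,Q\rangle\ge0$ for all $Q\in\mathcal C(\omega_j)$, and $\langle H_j,f_\theta(\omega_j)\rangle=-\|H_j\|^2$. Step 3 and the Cauchy–Schwarz inequality imply

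$$\sum_j\langle H_j,Z_j\rangle\ge\eta^2-K\eta\log^{3/2}T.\tag{14}$$

The real and imaginary parts of the entries of $H_\theta(\omega)$ are semialgebraic in $(\theta,\cos\omega,\sin\omega)$, as $\theta$ ranges over all models of the given dimensions. By (F3), their superlevel and sublevel sets consist of boundedly many arcs. They are also uniformly bounded on $\Theta$. Applying Lemma A.4 to each of them, with (12), gives

$$\sum_j\langle H_j,Z_j\rangle\lesssim\eta\log^{3/2}T,\qquad T\,h(\theta)^2\le\eta^2+K.$$

With (14), this yields $\eta\lesssim\log^{3/2}T$ and then $h(\theta)\lesssim T^{-1/2}\log^{3/2}T$. The upper bound follows from (13) and (2). ∎

### Proof of Theorem 4.2

The implication $3\Rightarrow1$ is immediate.

*$1\Rightarrow2$.* Theorem 4.1 gives $\psi(c/\sqrt T)\lesssim T^{-1/2}$. By monotonicity, $\psi(\varepsilon)\lesssim\varepsilon$ for all small $\varepsilon>0$. If $h(\theta)$ is small, let $\varepsilon\downarrow h(\theta)$ in $d(\theta)\le\psi(\varepsilon)$. For the remaining $\theta$, use the boundedness of $d$.

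*$2\Rightarrow3$.* Suppose that 3 fails. Then, along a sequence $T\to\infty$, there are attacks with $P^D\le\delta$ and $\|m\|^2/\sqrt T\to\infty$. Put

$$t=\frac{\|m\|^2}{T},\qquad\tilde m(\omega)=\sum_{k=1}^Tm(k)e^{-\mathrm ik\omega},\qquad\mu=\frac{\tilde m\tilde m^*}{\|m\|^2}.$$

Then $\mu\ge0$ and $\int\operatorname{tr}\mu=1$. The sample autocovariances of $m$ are $t\int e^{\mathrm ik\omega}\mu$.

Let $\|\cdot\|_{\rm w}$ be the norm in Lemma A.2, applied also to sequences of Fourier coefficients. In this norm, the sample autocovariances of $\xi$ differ from $\Gamma_0$ by $O(T^{-1/2})$ in root mean square. The cross terms between $m$ and $\xi$ have root mean square $O(\|m\|/T)$. By Markov's inequality, there is an event of probability greater than $\delta$ on which both bounds hold up to a constant and $\xi$ satisfies (3).

This event meets the event of silence. We obtain the first bound in (11) and, from (5), a model $\theta=\theta_T$ with

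$$\|f_\theta/t-\mu\|_{\rm w}\lesssim\frac{\sqrt T}{\|m\|^2}+\frac1{\|m\|}\longrightarrow0.$$

Since $\|\mu\|_{\rm w}\lesssim1$, Lemma A.2 shows that the functions $f_\theta/t$ are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly to some $f$. Every Fourier coefficient of $\mu$ then converges to that of $f$, so $\mu\,d\omega\to f\,d\omega$ weakly. Hence $f\ge0$ and $\int\operatorname{tr}f=1$.

Extend the windowed signature by zero and apply $R$. At most $2\nu$ terms are nonzero, so Parseval's identity gives

$$\int\operatorname{tr}(R\mu R^*)\lesssim\log^2T/\|m\|^2\longrightarrow0.$$

Thus $RfR^*=0$, and so $f(\omega)\in\mathcal C(\omega)$ for every $\omega$. It follows that $h(\theta)/t\le\|f_\theta/t-f\|_2\to0$, whereas $d(\theta)/t\to\|f\|_2>0$. This contradicts 2. ∎

### Proof of Theorem 4.3

We replace $d$ and $h$ by semialgebraic functions. Cover the circle by the charts $\tan(\omega/2)\in[-1,1]$ and $\cot(\omega/2)\in[-1,1]$. Let $\lambda_\theta(x)$ be the total length, in these charts, of $\{\omega:\|H_\theta(\omega)\|>x\}$. It is comparable to the Lebesgue measure of this set, and it is semialgebraic in $(\theta,x)$ by (F3). Therefore

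$$\tilde h(\theta)=\sup_{x>0}x\sqrt{\lambda_\theta(x)},\qquad\tilde d(\theta)=\|f_\theta\|_\infty$$

are semialgebraic.

Lemma A.2 gives $\tilde d\asymp d$, and Chebyshev's inequality gives $\tilde h\lesssim h$. Since $H_\theta$ is uniformly bounded,

$$h^2\lesssim\int_0^Kx\min\{1,\tilde h^2/x^2\}\,dx\lesssim\tilde h^2\log(2+1/\tilde h),$$

and $h=0$ when $\tilde h=0$.

Define $\tilde\psi$ as in (2), using $\tilde d$, $\tilde h$ and a supremum. It is semialgebraic, and $\varepsilon\le\tilde\psi(\varepsilon)\lesssim1$ for $\varepsilon\le1$. Hence $\tilde\psi(\varepsilon)\asymp\varepsilon^p$ near zero for a rational $p\in[0,1]$. The comparisons above give, for small $\varepsilon$,

$$\psi(\varepsilon)\lesssim\tilde\psi(K\varepsilon),\qquad\tilde\psi(\varepsilon)\lesssim\psi\big(K\varepsilon\sqrt{\log(1/\varepsilon)}\big).$$

Thus $\psi(\varepsilon)=\varepsilon^{p+o(1)}$, and Theorem 4.1 gives $\gamma=1-p/2$.

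Moreover, $p=0$ if and only if $\psi$ is bounded away from zero. By compactness, this means that $h(\theta)=0<d(\theta)$ for some $\theta$. Theorem 4.1 then gives $\mathcal E_T^*\asymp T$.

For the last claim, fix integers $1\le a\le b$. Take two disjoint directed paths of scalar subsystems, with $a$ and $b$ edges and with all $A_{ii}=0$. Every edge has the same unknown gain $t\in[0,1]$, whose true value is $0$. Unit process noise enters only at the two initial nodes. Only the two terminal nodes are measured, with $\Sigma_v=I$, and the attack enters at the end of the first path. Then

$$f_t=\operatorname{diag}(t^{2a},t^{2b}),\qquad\Pi=\operatorname{diag}(1,0).$$

So $h=t^{2b}$ and $d\asymp t^{2a}$, which gives $\psi(\varepsilon)\asymp\varepsilon^{a/b}$ and $\gamma=1-a/(2b)$. Deleting the second path gives $\gamma=1$. ∎

### Proof of Theorem 4.4

*Part 1.* We have $F=LC$ for some $L$. Absorbing $L$ into $\Delta$, write $A=A_0+\Delta C$. On $|z|=1$, let

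$$P_\Delta=C(zI-A_0-\Delta C)^{-1},\qquad X_\Delta=P_\Delta\Sigma_wP_\Delta^* .$$

Then $f_\theta=X_\Delta-X_0$. Since $C$ has full row rank and $\Sigma_w>0$, compactness gives $cI\le X_\Delta\le KI$. The resolvent and determinant identities give

$$(I-P_0\Delta)P_\Delta=P_0,\qquad\det(I-P_0\Delta)=\frac{\det(zI-A_0-\Delta C)}{\det(zI-A_0)}.$$

Both polynomials are monic and have all their roots in the open unit disc. By Jensen's formula, $\int\log|\det(I-P_0\Delta)|=0$, which is Bode's integral. Therefore

$$\int\log\det X_\Delta=\int\log\det X_0 .$$

By concavity, $\log\det X_0-\log\det X_\Delta\le-\operatorname{tr}(X_\Delta^{-1}f_\theta)$. Integrating gives $\int\operatorname{tr}(X_\Delta^{-1}f_\theta)\le0$, and hence

$$\int\operatorname{tr}(f_\theta)_+\lesssim\int\operatorname{tr}(f_\theta)_- .$$

The cone $\mathcal C(\omega)$ lies in the positive semidefinite cone, so $\|(f_\theta)_-\|_2\le h(\theta)$. By Lemma A.2,

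$$d(\theta)\lesssim\|f_\theta\|_1\lesssim\|(f_\theta)_-\|_1\le h(\theta).$$

Theorems 4.1 and 4.2 now give the claim.

*Part 2.* Choose $\eta\in\ker C$ and $g^{\mathsf T}$ in the row space of $F$ with $g^{\mathsf T}\eta=1$. Choose $b_0$ with $Cb_0\ne0$, and let $b=b_0-(g^{\mathsf T}b_0)\eta$. Then $g^{\mathsf T}b=0$ and $Cb\ne0$. The matrix

$$\Sigma_w=\eta\eta^{\mathsf T}+(I-\eta g^{\mathsf T})(I-\eta g^{\mathsf T})^{\mathsf T}$$

is positive definite and satisfies $\Sigma_wg=\eta$.

Take $A_0=0$, $B^a=b$, $\Sigma_v=I$, and $A=t\,bg^{\mathsf T}$ for $t\in[0,1]$. Then $A^2=0$. Since $C\Sigma_wg=0$ and $g^{\mathsf T}\Sigma_wg=1$, we have $f_t=t^2(Cb)(Cb)^{\mathsf T}$. Also $G(z)=Cb/z$, so $h=0<d$ for $t>0$. Theorem 4.3 gives $\mathcal E_T^*\asymp T$. ∎

### Proof of Theorem 5.1

Write $\xi_j$, $m_j$ and $u_j$ for the time series at node $j$. By (F4), the covariance of $\xi$ on the window lies between $\sigma^2I$ and $KI$.

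*Step 1 (the power test).* By (F1), for large $\tau$ we have $\max_j\|\xi_j\|^2\le\tau T$ with probability at least $1-2Ne^{-T}$. For large $K_0$, test (7) therefore has false alarm probability at most $\alpha/2$. It detects with probability greater than $\delta$ any attack with $\|m_j\|^2>4\tau T$ for some $j$. In both upper bounds we may thus assume that

$$\max_j\|m_j\|^2\lesssim T.\tag{15}$$

*Step 2 (known graph: the statistic at the mean).* Fix $i$. Let $a=(A_{ij})_{j\in\partial i}$, a row vector, and let $\Gamma=\operatorname{Cov}x_{\partial i}(k)$. Since $\Sigma_w=I$, we have $\Gamma\ge I$. With $\bar\zeta=\mathbb E\zeta$, equation (1) gives

$$\mathbb EW_l=W+V_l,\qquad W=\begin{bmatrix}a\\I\end{bmatrix}\Gamma\begin{bmatrix}a\\I\end{bmatrix}^{\mathsf T},\qquad V_l=\frac1{|I_l|}\sum_{k\in I_l}\bar\zeta(k)\bar\zeta(k)^{\mathsf T}.$$

The kernel of $W$ is spanned by $(1,-a)^{\mathsf T}$. Hence

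$$\det W=0,\qquad\operatorname{adj}W=\det\Gamma\cdot(1,-a)^{\mathsf T}(1,-a),$$

with $\det\Gamma=1$ if $\partial i$ is empty. Also, $(1,-a)\bar\zeta(k)=u_i(k)$.

The form $D$ is nonnegative on positive semidefinite arguments. This follows by multilinearity from $D(v_1v_1^{\mathsf T},\dots,v_qv_q^{\mathsf T})=\det[v_1\cdots v_q]^2/q!$. In addition, $D(W,\dots,W,V)=\operatorname{tr}(V\operatorname{adj}W)/q$.

Let $\bar\Lambda_i$ be (8) evaluated at the matrices $\mathbb EW_l$. Without attack, $\bar\Lambda_i=2\det W=0$. In general, expand by multilinearity and keep only the terms that are linear in the $V_l$:

$$\bar\Lambda_i\ \ge\ \frac1q\sum_{l=1}^{2q}\operatorname{tr}(V_l\operatorname{adj}W)\ \ge\ \frac{\|u_i\|^2}{(s+1)T}.\tag{16}$$

*Step 3 (known graph: bias and variance).* By (15), the quantity $T^{-1}\sum_k\|\zeta(k)\|^2$ has bounded moments of each fixed order. The same is then true of every entry of $W_l$.

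Let $L+1$ be the smallest block length over all nodes, so that $L\gtrsim T$. Replace the noise part of $x(k)$ by $\sum_{j=0}^{L-1}A^jw(k-1-j)$. After this replacement, the matrices $W_l$ of equal parity at a node depend on disjoint sets of noise variables, so they are independent.

Each measurement changes by a centered Gaussian variable with standard deviation $O(\rho^L)$. By the Cauchy–Schwarz inequality, each entry of $W_l$ changes by $O(\rho^L)$ in every fixed $L^p$ norm. Multilinearity and Hölder's inequality give $\mathbb E\Lambda_i=\bar\Lambda_i+O(\rho^L)$. For large $K_0$ we have $N\rho^L\le\sqrt{N/T}$, and so

$$\mathbb E\sum_i\Lambda_i=\sum_i\bar\Lambda_i+O(\sqrt{N/T}).\tag{17}$$

The gradient of an entry of $W_l$ with respect to the measurements has squared norm at most $KT^{-2}\sum_k\|\zeta(k)\|^2$. Since $D$ has bounded degree, $\mathbb E\|\nabla\Lambda_i\|^2\lesssim1/T$. Each measurement occurs in at most $s+1$ of the statistics. By (F2),

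$$\operatorname{Var}\sum_i\Lambda_i\lesssim(s+1)\sum_i\mathbb E\|\nabla\Lambda_i\|^2\lesssim N/T.\tag{18}$$

Without attack, the constants in (17) and (18) do not depend on $\tau$. Chebyshev's inequality shows that the detector is valid for large $\tau$. Under an attack with $P^D\le\delta$, the same inequality forces $\sum_i\bar\Lambda_i\lesssim\sqrt{N/T}$. By (16), $\|u\|^2\lesssim\sqrt{NT}$.

*Step 4 (unknown graph: upper bound).* Let $a_i$ be row $i$ of $A$, and let $Q_i^0$ be (9) with $\xi$ in place of $y$. Put

$$\epsilon_i(k)=\xi_i(k+1)-a_i\xi(k)=w_i(k)+v_i(k+1)-a_iv(k).$$

The vector of all $\epsilon_i(k)$ has covariance of bounded operator norm. Thus $\sum_iQ_i^0(a_i)$ has mean zero and variance $O(NT)$. Since $a_i$ is an allowed value of $b$, the detector is valid for large $\tau$.

Fix an attack satisfying (15). For a suitable constant $K$, the following hold together with probability greater than $\delta$.

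- The sum $\sum_iQ_i^0(a_i)$ is at least $-K\sqrt{NT}$.
- Every sum $\sum_{k<T}\xi_j(k)\xi_l(k)$ and $\sum_{k<T}\epsilon_i(k)\xi_j(k)$ is within $K\sqrt{T\log N}$ of its mean.
- On the times $0,\dots,T-1$, the projection of any $\epsilon_i$ or $\xi_j$ onto the span of one series $u_l$ and at most $2s$ of the series $m_1,\dots,m_N$ has norm at most $K\sqrt{\log N}$.

The first claim is Chebyshev's inequality. The other two follow from (F1) and a union bound over $N^{O(s)}$ choices.

For an allowed $b$, let $\beta=a_i-b$. It has at most $2s$ nonzero entries, and $\|\beta\|\le2\kappa$. We have

$$Q_i^0(b)-Q_i^0(a_i)=\sum_k(\beta\xi(k))^2+2\sum_k\epsilon_i(k)\beta\xi(k)-T\sigma^2(\|b\|^2-\|a_i\|^2).$$

Since $\mathbb E\,\epsilon_i(k)\xi(k)^{\mathsf T}=-\sigma^2a_i$, the mean of this expression is $T\beta\operatorname{Cov}(x)\beta^{\mathsf T}\ge T\|\beta\|^2$. On the event above, its deviation from the mean is $O(\|\beta\|\sqrt{T\log N})$, uniformly in $b$.

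Now let $g(k)=u_i(k)+\beta m(k)$. Then

$$Q_i(b)=Q_i^0(b)+\|g\|^2+2\sum_kg(k)\big(\epsilon_i(k)+\beta\xi(k)\big).$$

The last sum is $O(\|g\|\sqrt{\log N})$ by the projection bound. Hence, for all $i$ and $b$,

$$Q_i(b)\ge Q_i^0(a_i)+\tfrac12\big(T\|\beta\|^2+\|g\|^2\big)-K\log N.$$

By (15), $\|u_i\|^2\lesssim\|g\|^2+T\|\beta\|^2$. Therefore

$$\sum_i\min_bQ_i(b)\ge c\|u\|^2-K\big(\sqrt{NT}+N\log N\big).$$

If $P^D\le\delta$, this inequality holds at some outcome where the detector is silent. This proves the upper bound in (b).

*Step 5 (lower bound with full knowledge).* Let $u(0),\dots,u(T-1)$ be independent $\mathcal N(0,\varepsilon I)$ vectors, with $\varepsilon=c/\sqrt{NT}$. The covariance of the measurements changes by $O(\varepsilon)$ in operator norm, and hence by $O(c)$ in Frobenius norm. Also, $\|u\|^2\ge\varepsilon NT/2$ with probability $1-O(1/(NT))$. For small $c$ and large $K_0$, Lemma A.3 gives $\mathcal E^{\rm full}(A)\gtrsim\sqrt{NT}$.

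Enlarging the model set cannot decrease the optimal hidden energy. This completes (a) and gives the term $\sqrt{NT}$ in (b).

*Step 6 (unknown graph: lower bound).* Let the true matrix be $A=0$. Put $N'=\lfloor N/2\rfloor$ and $a=\sqrt{c/T}$. For a permutation $\pi$ of $\{1,\dots,N'\}$, let $A_\pi$ have entry $a$ at the positions $(N'+\pi(j),j)$ and zero elsewhere. Since $A_\pi^2=0$ and $\|A_\pi\|_{\rm op}=a$, we have $A_\pi\in\mathcal A_N$ for small $c$.

Under $A_\pi$, every measured series is white. The target nodes $N'+1,\dots,2N'$ have variance $1+\sigma^2+a^2$, and the other nodes have variance $1+\sigma^2$. The only dependence is within the pairs

$$\big(y_j(k),\,y_{N'+\pi(j)}(k+1)\big),\qquad 0\le k<T,$$

which have a common correlation $\varrho\le a$.

Let $P$ be the law with the same marginals and independent coordinates. It is exactly the law produced under $A=0$ by attacking the target nodes with independent $\mathcal N(0,a^2)$ inputs at times $-1,\dots,T-1$. With probability $1-O(1/(NT))$, this attack has $\|u\|^2\ge a^2N'T/2\gtrsim N$.

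Let $\mathcal L$ be the density, with respect to $P$, of the uniform mixture of the attack-free laws of the $A_\pi$. We include a short derivation of the second-moment bound; compare [16]. After standardization, Mehler's formula gives the likelihood ratio of one matched pair of series as

$$\ell(X,Y)=\sum_{\nu\in\mathbb N_0^T}\varrho^{|\nu|}\phi_\nu(X)\phi_\nu(Y),$$

where the $\phi_\nu$ are the orthonormal Hermite polynomials. Regard $\ell$ as an integral operator. Then $\mathcal L$ is the kernel of $\ell^{\otimes N'}$ composed with the projector onto symmetric tensors.

Consequently $\mathbb E_P\mathcal L^2$, which is the squared Hilbert–Schmidt norm of this operator, is the sum of $\varrho^{2(|\nu_1|+\dots+|\nu_{N'}|)}$ over all multisets $\{\nu_1,\dots,\nu_{N'}\}$. Put

$$\eta=\sum_{\nu\ne0}\varrho^{2|\nu|}=(1-\varrho^2)^{-T}-1=O(c).$$

For small $c$,

$$\mathbb E_P\mathcal L^2\le\prod_{\nu\ne0}\big(1-\varrho^{2|\nu|}\big)^{-1}\le\frac1{1-\eta}.$$

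The total variation distance between $P$ and the mixture is at most $\frac12(\mathbb E_P\mathcal L^2-1)^{1/2}$, which is below $(\delta-\alpha)/2$ for small $c$. Lemma A.3(i) gives $\mathcal E^{\rm none}(0)\gtrsim N$. ∎

### Auxiliary results

**Lemma A.1 (Attack directions).** There are real polynomial matrices $M(z)$ and $R(z)$ such that, at every $z\in\mathbb C$, $M$ has full column rank, $R$ has full row rank, and $\operatorname{im}M=\ker R$. This space equals $\operatorname{im}G(z)$ for all but finitely many $z$. Moreover, with $z$ acting as the forward shift:

(i) every signature satisfies $R(z)m=0$;

(ii) for every real sequence $g$, the sequence $M(z)g$ agrees on the window with a signature.

The matrix $R$ is empty if $G$ has normal rank $r$.

*Proof.* Write the Smith–McMillan form as $G=U\operatorname{diag}(\Xi,0)V$, where $U$ and $V$ are unimodular and $\Xi$ is an invertible rational matrix of size $r_a\ge1$. Let $M$ consist of the first $r_a$ columns of $U$, and $R$ of the last $r-r_a$ rows of $U^{-1}$. The statements on ranks and ranges follow. Also $RG=0$ and $GY=M$, where $Y=V^{-1}\begin{bmatrix}\Xi^{-1}\\0\end{bmatrix}$.

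Identify sequences that vanish in the far past with formal Laurent series in $z^{-1}$. Then $m=Gu$, which proves (i). For (ii), truncate $g$ to finite support without changing $Mg$ on the window. Take $u=Yg$, and set it to zero after time $T$. ∎

**Lemma A.2 (Equivalence of norms).** Let $\|f\|_{\rm w}^2=\sum_{k\ge0}2^{-k}\|\int e^{\mathrm ik\omega}f\|^2$. Uniformly over $\theta\in\Theta$,

$$\|f_\theta\|_\infty+\|f_\theta'\|_\infty\lesssim\min\{\|f_\theta\|_1,\|f_\theta\|_{\rm w}\}.$$

*Proof.* Write $f_\theta=p/q$, where $q=|\det(e^{\mathrm i\omega}I-A)\det(e^{\mathrm i\omega}I-A_0)|^2$ and $p$ is a Hermitian trigonometric matrix polynomial of degree at most $2n$. The denominators form a compact set of strictly positive trigonometric polynomials. Let $p$ range over the unit sphere of its finite-dimensional space. Both sides of the inequality are continuous and positive on the resulting compact set of pairs $(p,q)$. The claim follows by homogeneity in $p$. ∎

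**Lemma A.3 (Lower bounds from random attacks).**

(i) Suppose that a random attack, independent of the noise, has energy at least $E$ with probability greater than $(\alpha+\delta)/(2\delta)$. Suppose also that the resulting law of the measurements is within $(\delta-\alpha)/2$ in total variation of a mixture of admissible attack-free laws. Then every valid detector has hidden energy at least $E$.

(ii) If $\Sigma_1,\Sigma_2\ge\lambda I$ with $\lambda>0$, then the total variation distance between $\mathcal N(0,\Sigma_1)$ and $\mathcal N(0,\Sigma_2)$ is at most $\|\Sigma_1-\Sigma_2\|/(2\lambda)$.

*Proof.* (i) The average alarm probability under the random attack is at most $(\alpha+\delta)/2$. It would be larger if every realization with energy at least $E$ had $P^D>\delta$.

(ii) The two Kullback–Leibler divergences sum to $\frac12\|\Sigma_1^{-1/2}(\Sigma_1-\Sigma_2)\Sigma_2^{-1/2}\|^2$. Apply Pinsker's inequality. ∎

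**Lemma A.4 (Sums over arcs).** Let $g$ be a bounded real function on the circle such that, for each $t>0$, the sets $\{g>t\}$ and $\{g<-t\}$ are unions of at most $K_1$ arcs. Let $g_j=g(\omega_j)$.

(i) If real numbers $z_j$ satisfy $|\sum_{j\in J}z_j|\le\lambda\sqrt{|J|}$ for all intervals $J$, then

$$\Big|\sum_jg_jz_j\Big|\le2\lambda\Big(2K_1(1+\log T)\sum_jg_j^2\Big)^{1/2}.$$

(ii) $T\int g^2\le\sum_jg_j^2+2K_1\|g\|_\infty^2$.

*Proof.* (i) We treat the positive and negative parts separately, so assume $g\ge0$. The set $J_t=\{j:g_j>t\}$ is a disjoint union of at most $2K_1$ intervals. Let $g_{(1)}\ge g_{(2)}\ge\cdots$ be the ordered values. Then

$$\Big|\sum_jg_jz_j\Big|=\Big|\int_0^\infty\sum_{j\in J_t}z_j\,dt\Big|\le\lambda\sqrt{2K_1}\int_0^\infty\sqrt{|J_t|}\,dt=\lambda\sqrt{2K_1}\sum_{l=1}^Tg_{(l)}\big(\sqrt l-\sqrt{l-1}\big).$$

Now use $\sqrt l-\sqrt{l-1}\le l^{-1/2}$ and the Cauchy–Schwarz inequality.

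(ii) An arc of normalized length $x$ contains at least $Tx-1$ of the points $\omega_j$. Apply this to $\{g^2>t\}$, which consists of at most $2K_1$ arcs, and integrate over $0<t<\|g\|_\infty^2$. ∎
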